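\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xo}{x_{\mathtt{OPT}}}
\newcommand{\xs}{x_{\mathtt{SL}}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\pgap}{\mathtt{primal\mbox{-}gap}}
\newcommand{\dgap}{\mathtt{dual\mbox{-}gap}}

\title{A Short Proof of Primal-Dual Convergence for\\ Strongly Convex Subgradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grimmer and Li bounded the sum of the primal gap, the dual gap, and the squared distance to the minimizer for the stochastic switching proximal subgradient method on strongly convex, possibly non-Lipschitz problems. Their proof combines an equivalence with dual averaging, a primal recursion, and a separate dual recursion. We prove the same theorem, with the same assumptions and constants, from one telescoping inequality. It holds on every sample path and for every comparison point, and the theorem is the sum of two of its instances. Their equivalence theorem and their feasibility guarantee also take only a few lines each.
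\end{abstract}

\section{Introduction}

A subgradient method sees a lower bound on its problem at every step, and averaging these bounds gives a certificate of accuracy. Grimmer and Li~\cite{GL} analyzed such certificates for
\begin{equation}\label{eq:problem}
p_\star=\min\{f_0(x)+r(x)\ :\ f_s(x)\le 0\ \text{ for } s=1,\dots,m\}.
\end{equation}
Here $f_0,\dots,f_m$ are real-valued strongly convex functions on a finite-dimensional Euclidean space $\mathcal E$, and $r\colon\mathcal E\to\mathbb R\cup\{\infty\}$ is proper, closed, and convex. Their main result~\cite[Theorem~3.2]{GL} allows stochastic subgradients, proximal steps, functional constraints, and unbounded subgradients all at once. This note gives a shorter proof of it. The idea is easiest to see with those four features removed.

\medskip
\noindent{\bf The Classic Setting: One Identity Used Twice.}
Let $r=0$ and $m=0$, and let $f_0$ be $\mu$-strongly convex with minimizer $\xo$. Given weights $\lambda_k>0$, put $\Lambda_k=\sum_{i<k}\lambda_i$. Iterate $x_{k+1}=x_k-\alpha_kg_k$ with $g_k\in\partial f_0(x_k)$ and $\alpha_k=\lambda_k/(\mu\Lambda_{k+1})$. The certificate after $T$ steps is
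\[
M^{(T-1)}(z)=\sum_{k<T}\lambda_k\Big(f_0(x_k)+\langle g_k,z-x_k\rangle+\frac\mu2\|z-x_k\|^2\Big)\ \le\ \Lambda_Tf_0(z).
\]
Expand $\frac{\mu\Lambda_{k+1}}2\|x_{k+1}-z\|^2$ and sum over $k$, as in the textbook analysis, but leave $z$ free and do not yet use convexity. This gives
\begin{equation}\label{eq:classic}
\sum_{k<T}\lambda_kf_0(x_k)-M^{(T-1)}(z)+\frac{\mu\Lambda_T}2\|x_T-z\|^2=\frac12\sum_{k<T}\lambda_k\alpha_k\|g_k\|^2 .
\end{equation}
At $z=\xo$, we get the usual bound on the primal gap plus the squared distance. At the minimizer of $M^{(T-1)}$, we get a bound on the primal gap plus the dual gap. Adding the two counts the primal gap twice. The spare copy absorbs the growth of $\|g_k\|^2$ when $f_0$ is not Lipschitz, and what remains is the theorem.

\subsection{Our Contributions}
\begin{itemize}
\item {\bf One Inequality in Place of Two Recursions.}
For the general problem, \eqref{eq:classic} survives as an inequality (Lemma~\ref{lem:key}), and the same addition proves the full theorem (Theorem~\ref{thm:main}). The original proof rests on five lemmas and an equivalence theorem~\cite[Lemmas~2.1--2.3, 3.2, 3.3 and Theorem~3.1]{GL}. Its longest step tracks the minimum value of the model through formulas for sums of quadratics, and each of its two recursions is derived separately for feasible and infeasible iterates. We never compute that minimum, and one calculation covers both kinds of iterate.

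\item {\bf Short Proofs of the Companion Results.}
The same lemma gives the feasibility guarantee of~\cite{GL} (Proposition~\ref{prop:feasible}). A telescoping sum of gradients gives their equivalence with dual averaging (Theorem~\ref{thm:equiv}). We use the equivalence only to confirm that our model is the one they define.
\end{itemize}

\noindent{\bf Outline.}
Section~\ref{sec:prelim} sets out the methods, earlier work, and assumptions. Section~\ref{sec:results} contains the results, with the convergence proof in Section~\ref{sec:proof}. Section~\ref{sec:example} gives an instance on which the bound is attained. The appendix makes the routine check that all expectations are finite.

\section{Preliminaries and Algorithm Definitions}\label{sec:prelim}

Call $x$ \emph{feasible} if $f_s(x)\le0$ for $s=1,\dots,m$. A switching rule sets $s(x)=0$ at feasible points and otherwise picks any index $s(x)\geq 1$ with $f_{s(x)}(x)>0$. The oracles satisfy $\E_\xi\, g_s(x;\xi)\in\partial f_s(x)$. The rule and the oracles are measurable, the samples $\xi_0,\xi_1,\dots$ are i.i.d., and $\E_k$ is expectation conditional on $\xi_0,\dots,\xi_{k-1}$. The point $x_0$, the stepsizes $\alpha_k>0$, and the weights $\lambda_k>0$ are deterministic. We write $\Lambda_k=\sum_{i<k}\lambda_i$, so $\Lambda_0=0$, and
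\[
\prox_{\alpha,r}(u)=\argmin_z\Big\{r(z)+\frac1{2\alpha}\|z-u\|^2\Big\}.
\]
To treat all steps alike, set $r_0=r$ and $r_s=0$ for $s\ge1$.

\medskip
\noindent{\bf The Primal Method and Its Model.}
With $s_k=s(x_k)$ and $g_k=g_{s_k}(x_k;\xi_k)$, the stochastic switching proximal subgradient method is
\begin{equation}\label{eq:primal}
x_{k+1}=\prox_{\alpha_k,r_{s_k}}(x_k-\alpha_kg_k).
\end{equation}
The optimality condition for this step says that
\begin{equation}\label{eq:n}
n_{k+1}:=\frac{x_k-x_{k+1}}{\alpha_k}-g_k\ \in\ \partial r_{s_k}(x_{k+1}).
\end{equation}
Given a curvature $\mu\ge0$, define
\begin{equation}\label{eq:model}
\begin{aligned}
\ell_k(z)&=f_{s_k}(x_k)+\langle g_k,z-x_k\rangle+r_{s_k}(x_{k+1})+\langle n_{k+1},z-x_{k+1}\rangle,\\
q_k(z)&=\ell_k(z)+\frac\mu2\|z-x_k\|^2,\qquad\qquad M^{(T-1)}=\sum_{k<T}\lambda_kq_k .
\end{aligned}
\end{equation}
By~\eqref{eq:n}, the affine function $\ell_k$ has gradient $(x_k-x_{k+1})/\alpha_k$.

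\medskip
\noindent{\bf The Dual Method.}
In~\cite{GL}, the model is instead defined by \emph{Stochastic Lagrangian Proximal Dual Averaging}. With constant regularization $\bar\beta\ge0$, that method starts from $y_0$ and $\widetilde M^{(-1)}=0$. At step $k$ it takes $s=s(y_k)$ and sets
\begin{equation}\label{eq:dual}
\begin{aligned}
Q_k(z)&=\widetilde M^{(k-1)}(z)+\lambda_k\Big(f_s(y_k)+\langle g_s(y_k;\xi_k),z-y_k\rangle+\frac\mu2\|z-y_k\|^2\Big),\\
y_{k+1}&=\argmin_z\Big\{Q_k(z)+\frac{\bar\beta}2\|z-y_0\|^2+\lambda_kr_s(z)\Big\},\\
\tilde n_{k+1}&=-\big(\nabla Q_k(y_{k+1})+\bar\beta(y_{k+1}-y_0)\big)/\lambda_k,\\
\widetilde M^{(k)}(z)&=Q_k(z)+\lambda_k\big(r_s(y_{k+1})+\langle\tilde n_{k+1},z-y_{k+1}\rangle\big).
\end{aligned}
\end{equation}
When $y_k$ is infeasible, $\tilde n_{k+1}=0$ and $\widetilde M^{(k)}=Q_k$.

\subsection{Related Work}

\noindent{\bf The Source of the Statements.}
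Theorems~\ref{thm:equiv} and~\ref{thm:main} and Proposition~\ref{prop:feasible} are due to Grimmer and Li~\cite{GL}. We also take from them the assumptions, the linearization of $r$ at a reference point, and the way subgradient growth is absorbed into the constant $C_0$. We know of no other proof of their main theorem in its full generality. The switching method goes back to Polyak~\cite{Polyak}.

\medskip
\noindent{\bf Regret Bounds and Certificates.}
The calculation in Lemma~\ref{lem:key} is the standard three-point argument for a proximal step~\cite{CT,DSST}, with the telescoping used for strongly convex losses in~\cite{HAK,LSB}. Obtaining a duality gap by optimizing over the comparison point is also classical. See Nesterov~\cite{Nesterov}, Nemirovski, Onn and Rothblum~\cite{NOR}, and, for switching methods, Bayandina et al.~\cite{Bayandina}. None of these tools is new here. Our observation is that, when the regret bound is written for the models $q_k$ and its last distance term is kept, it contains both halves of the analysis in~\cite{GL}.

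\medskip
\noindent{\bf Aggregated Quadratic Models.}
The closest earlier technique is that of Kulunchakov and Mairal~\cite[Sections~2.1 and~3.1]{KM}. For $m=0$, they average the same models $q_k$, note that the proximal iterate minimizes the resulting estimate sequence, and estimate its value there. Their analysis assumes an $L$-smooth $f_0$ and stepsizes at most $1/L$. McMahan~\cite{McMahan} proved equivalences between composite mirror descent and follow-the-regularized-leader with past penalties linearized. Other primal-dual or model-based treatments of the strongly convex case include~\cite{KSS,Bach,Ito}.

\medskip
\noindent{\bf Dual Guarantees Implicit in Primal Ones.}
Grimmer and Wang~\cite{GW} recently showed that primal guarantees for unconstrained convex minimization under a distance bound imply primal-dual guarantees with affine certificates. Our proof is in the same spirit, but concerns a different setting and does not use their results.

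\subsection{Assumptions for the Convergence Theory}

The following are the three assumptions of~\cite{GL}.

\medskip
\noindent{\bf Assumption A.} For some $\mu>0$, all of $f_0,\dots,f_m$ are $\mu$-strongly convex.

\noindent{\bf Assumption B.} Some $\xs\in\operatorname{dom}\partial r$ satisfies $f_s(\xs)<0$ for $s=1,\dots,m$.

\medskip
Let $\xo$ be the minimizer of~\eqref{eq:problem}. For each \emph{reference point} $y\in\{\xo,\xs\}$, fix $n_y\in\partial r(y)$ and put
\[
h_y(x)=f_0(x)+r(y)+\langle n_y,x-y\rangle .
\]
As in~\cite{GL}, $n_{\xo}$ is chosen so that $\xo$ minimizes $h_{\xo}$ over the feasible points. The subdifferential sum rule permits this under Assumption~B. Given $y$, define
\[
(\phi_k,v_k)=\begin{cases}(h_y,\ g_k+n_y)&\text{if }s_k=0,\\ (f_{s_k},\ g_k)&\text{if }s_k\ne0,\end{cases}
\qquad\qquad \delta_k(y)=\phi_k(x_k)-\phi_k(y).
\]
Then $\delta_k(\xo)\ge0$. For $s_k=0$ this is the choice of $n_{\xo}$, and otherwise $f_{s_k}(x_k)>0\ge f_{s_k}(\xo)$.

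\medskip
\noindent{\bf Assumption C.} There are $L_0,L_1\ge0$ such that, for both reference points and every $k$,
\[
\E_k\|v_k\|^2\le L_0^2+L_1\delta_k(y).
\]

The cost of steps longer than $1/L_1$ is measured by
\begin{equation}\label{eq:C0}
C_0=\sum_{k\ge0}\lambda_k\max\{L_1\alpha_k-1,0\}\,\max\{\E\delta_k(\xo),\E\delta_k(\xs)\}\in[0,\infty].
\end{equation}
Every term is nonnegative. The terms beyond $T_0=\sup\{k:L_1\alpha_k>1\}$ vanish, so this is the constant of~\cite[(2.10)]{GL}.

\section{Primal-Dual Equivalence and Convergence Analysis}\label{sec:results}

We first check that the two definitions of the model agree.

\begin{theorem}[{\cite[Theorem~3.1]{GL}}]\label{thm:equiv}
Let $\mu,\bar\beta\ge0$ with $\mu+\bar\beta>0$. If $y_0=x_0$ and $\alpha_k=\lambda_k/(\mu\Lambda_{k+1}+\bar\beta)$ for all $k$, then $y_k=x_k$ and $\widetilde M^{(k-1)}=M^{(k-1)}$ for all $k$.
\end{theorem}
\begin{proof}
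Put $w_k=\mu\Lambda_k+\bar\beta$. Since $\lambda_i/\alpha_i=w_{i+1}=w_i+\mu\lambda_i$, we have $\lambda_i\nabla q_i(z)=w_{i+1}(z-x_{i+1})-w_i(z-x_i)$. Summing gives $\nabla M^{(k-1)}(z)+\bar\beta(z-x_0)=w_k(z-x_k)$. The claim holds at $k=0$, and if it holds at $k$, then
\[
\nabla Q_k(z)+\bar\beta(z-y_0)=\lambda_k\big(g_k+(z-x_k)/\alpha_k\big).
\]
So the subproblems in~\eqref{eq:dual} and~\eqref{eq:primal} agree up to the factor $\lambda_k$ and an additive constant. Hence $y_{k+1}=x_{k+1}$, $\tilde n_{k+1}=n_{k+1}$, and $\widetilde M^{(k)}=M^{(k)}$.
\end{proof}

\subsection{Statement of the Convergence Guarantees}

From now on $\bar\beta=0$, as in the convergence theory of~\cite{GL}, so that
\begin{equation}\label{eq:steps}
\alpha_k=\frac{\lambda_k}{\mu\Lambda_{k+1}} .
\end{equation}
Fix $T\ge1$, and let $\Lambda_T^0=\sum_{k<T:\,s_k=0}\lambda_k$ be the weight of the feasible iterates. The two gaps are
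\[
\pgap_T=\frac1{\Lambda^0_T}\sum_{k<T:\,s_k=0}\lambda_kh_{\xo}(x_k)-p_\star,
\qquad
\dgap_T=p_\star-\frac{\inf M^{(T-1)}}{\Lambda^0_T}.
\]
They enter the theorem only through the product
\begin{equation}\label{eq:gapsum}
\Lambda_T^0\,(\pgap_T+\dgap_T)=\sum_{k<T:\,s_k=0}\lambda_kh_{\xo}(x_k)-\inf M^{(T-1)} .
\end{equation}
When $\Lambda_T^0=0$, the product means the right-hand side, which is also the quantity bounded in the proof in~\cite{GL}. The first guarantee bounds the expected feasible weight from below.

\begin{proposition}[{\cite[Proposition~3.1]{GL}}]\label{prop:feasible}
Let $m\ge1$, $\tau=-\max_{s\ge1}f_s(\xs)$, and $H=h_{\xs}(\xs)-\inf h_{\xs}$. Under Assumptions A--C, the method~\eqref{eq:primal} with stepsizes~\eqref{eq:steps} satisfies
\[
\E\left[\frac{\Lambda^0_T}{\Lambda_T}\right]\ge\frac{\tau}{2H+\tau}\left(1-\frac{L_0^2\sum_{k<T}\lambda_k\alpha_k+C_0}{\tau\Lambda_T}\right).
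\]
\end{proposition}

The second is the main theorem. Its proof does not use the proposition.

\begin{theorem}[{\cite[Theorem~3.2]{GL}}]\label{thm:main}
Under Assumptions A--C, the method~\eqref{eq:primal} with stepsizes~\eqref{eq:steps} satisfies
\[
\E\left[\frac{\Lambda_T^0}{\Lambda_T}\big(\pgap_T+\dgap_T\big)+\frac\mu2\|x_T-\xo\|^2\right]
\le\frac{L_0^2\sum_{k<T}\lambda_k\alpha_k+C_0}{\Lambda_T}.
\]
\end{theorem}

\begin{remark}
The weights $\lambda_k=k+1$ give $\alpha_k=2/(\mu(k+2))$. The right-hand side is then at most $\frac{4L_0^2}{\mu(T+1)}+\frac{2C_0}{T(T+1)}$, which is the $O(1/T)$ rate of~\cite{GL}.
\end{remark}

\subsection{Proof of the Convergence Guarantees}\label{sec:proof}

Fix a reference point $y$ and put $S_T=\sum_{k<T}\lambda_k\alpha_k\|v_k\|^2$. Here is the general form of~\eqref{eq:classic}.

\begin{lemma}\label{lem:key}
With stepsizes~\eqref{eq:steps}, on every sample path and for every $z\in\mathcal E$,
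\begin{equation}\label{eq:key}
\sum_{k<T}\lambda_k\phi_k(x_k)-M^{(T-1)}(z)+\frac{\mu\Lambda_T}2\|z-x_T\|^2\le\frac{S_T}2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $d=x_{k+1}-x_k$. Since $\nabla\ell_k=-d/\alpha_k$, the left-hand side below has zero gradient in $z$, so it equals its value at $z=x_{k+1}$:
\begin{equation}\label{eq:onestep}
\begin{aligned}
\ell_k(z)+\frac{\|z-x_k\|^2-\|z-x_{k+1}\|^2}{2\alpha_k}
&=\ell_k(x_{k+1})+\frac{\|d\|^2}{2\alpha_k}\\
&\ge\phi_k(x_k)+\langle v_k,d\rangle+\frac{\|d\|^2}{2\alpha_k}
\ \ge\ \phi_k(x_k)-\frac{\alpha_k}2\|v_k\|^2 .
\end{aligned}
\end{equation}
The first inequality is $r(x_{k+1})\ge r(y)+\langle n_y,x_{k+1}-y\rangle$ if $s_k=0$, and is an equality otherwise. The second is $\|d+\alpha_kv_k\|^2\ge0$. Multiplying by $\lambda_k$ and using $\lambda_k/\alpha_k=\mu\Lambda_{k+1}=\mu\lambda_k+\mu\Lambda_k$ gives
\[
\lambda_kq_k(z)+\frac{\mu\Lambda_k}2\|z-x_k\|^2-\frac{\mu\Lambda_{k+1}}2\|z-x_{k+1}\|^2\ \ge\ \lambda_k\phi_k(x_k)-\frac{\lambda_k\alpha_k}2\|v_k\|^2 .
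\]
Sum over $k<T$ and recall that $\Lambda_0=0$.
\end{proof}

Our first use of the lemma is at $z=y$. Since $\phi_k(y)=f_{s_k}(y)+r_{s_k}(y)$, strong convexity of $f_{s_k}$ and~\eqref{eq:n} give
\begin{equation}\label{eq:lower}
q_k(y)\le\phi_k(y)+\langle g_k-\E_kg_k,\ y-x_k\rangle .
\end{equation}
The inner product has mean zero. Taking expectations in~\eqref{eq:key} (they are finite by Appendix~\ref{app}) therefore yields
\begin{equation}\label{eq:first}
\sum_{k<T}\lambda_k\E\delta_k(y)+\frac{\mu\Lambda_T}2\E\|x_T-y\|^2\le\frac{\E S_T}2 .
\end{equation}

\subsubsection{Proof of Proposition~\ref{prop:feasible}}
Take $y=\xs$. By~\eqref{eq:first} and Assumption~C, $\sum_{k<T}\lambda_k(2-L_1\alpha_k)\E\delta_k(y)\le L_0^2\sum_{k<T}\lambda_k\alpha_k$. Let $\theta_k=2-L_1\alpha_k+\max\{L_1\alpha_k-1,0\}\in[1,2]$. Then $\theta_k\delta_k(y)$ is at least $\tau$ when $s_k\neq0$, and at least $-2H$ when $s_k=0$. With~\eqref{eq:C0}, this gives
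\[
\tau\Lambda_T-(2H+\tau)\E\Lambda_T^0\le\sum_{k<T}\lambda_k\theta_k\E\delta_k(y)\le L_0^2\sum_{k<T}\lambda_k\alpha_k+C_0 ,
\]
which rearranges to the claim.\qed

\subsubsection{Proof of Theorem~\ref{thm:main}}
Take $y=\xo$. Use Lemma~\ref{lem:key} a second time, now at the minimizer $z$ of $M^{(T-1)}$. Discard the squared distance and the terms $\phi_k(x_k)=f_{s_k}(x_k)>0$ with $s_k\ne0$. By~\eqref{eq:gapsum}, what remains is
\begin{equation}\label{eq:second}
\Lambda_T^0\,(\pgap_T+\dgap_T)\le\frac{S_T}2 .
\end{equation}
Add the expectation of~\eqref{eq:second} to~\eqref{eq:first}, and apply Assumption~C:
\begin{align*}
&\E\Big[\Lambda_T^0\,(\pgap_T+\dgap_T)+\frac{\mu\Lambda_T}2\|x_T-\xo\|^2\Big]\\
&\qquad\le\sum_{k<T}\lambda_k\E\big[\alpha_k\|v_k\|^2-\delta_k(\xo)\big]
\le L_0^2\sum_{k<T}\lambda_k\alpha_k+\sum_{k<T}\lambda_k(L_1\alpha_k-1)\E\delta_k(\xo).
\end{align*}
Since $\delta_k(\xo)\ge0$, the last sum is at most $C_0$. Divide by $\Lambda_T$.\qed

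\section{An Example Attaining the Bound}\label{sec:example}

The proof uses few inequalities, and all of them can be tight at once. Take $\mathcal E=\mathbb R$, $m=0$, $r=0$, $f_0(x)=\mu x^2/2$, and $x_0=\xo=\xs=0$. Let $g_0(x;\xi)=\mu x+\xi$, where $\xi=\pm L_0$ with equal probability. Assumption~C holds with equality for $L_1=2\mu$, and~\eqref{eq:key} and~\eqref{eq:lower} are identities. In particular $x_T$ minimizes $M^{(T-1)}$, so~\eqref{eq:second} is an identity too.

Now choose $\lambda_0=1$ and $\lambda_k=2^{k-1}$ for $k\ge1$. Then $\delta_0(\xo)=0$, and $L_1\alpha_k=1$ for $k\ge1$. Thus $C_0$ and the last sum in the proof both vanish, and Theorem~\ref{thm:main} holds with equality for every $T$.

\appendix
\section{Deferred Check of Integrability}\label{app}

Fix a reference point $y$ and let $\sigma_k=(\E_k\|v_k\|^2)^{1/2}$. Since $\E_kv_k\in\partial\phi_k(x_k)$, we have $\delta_k(y)\le\sigma_k\|x_k-y\|$. Assumption~C then gives $\sigma_k^2\le L_0^2+L_1\sigma_k\|x_k-y\|$, and so $\sigma_k\le L_0+L_1\|x_k-y\|$. Proximal maps are nonexpansive and $y=\prox_{\alpha_k,r}(y+\alpha_kn_y)$, so both kinds of step satisfy $\|x_{k+1}-y\|\le\|x_k-y\|+\alpha_k\|v_k\|$. By induction, every $x_k$, $v_k$, and $g_k$ is square integrable.

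The remaining quantities lie between integrable bounds. By strong convexity, $\delta_k(y)$ is bounded below by a constant, and it is at most $\sigma_k\|x_k-y\|$. As $\phi_k(y)$ takes finitely many values, $\phi_k(x_k)$ is integrable as well. The value $q_k(y)$ is bounded below by~\eqref{eq:onestep} and above by~\eqref{eq:lower}. Finally, $\inf M^{(T-1)}$ is bounded below by~\eqref{eq:key} and above by $M^{(T-1)}(y)$.

\end{document}
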